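# State Estimation Under Sparse Noise Without an Initial Guess: A Conic Program with Worst-Case Optimal Error Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies quadratic regression when some measurements carry errors of arbitrary, possibly adversarial, size. We focus on models in which each meter reports two or more linear functions of the state up to a common unknown phase. A power meter that reports voltage magnitude, active power and reactive power is of this type. We introduce a semidefinite program that needs no initial guess. It recovers the state up to a scalar whenever the information matrix of the good meters strictly dominates that of the bad ones.

Suppose that $m$ meters fail independently with probability $\varepsilon<1/2$, and that the weighted model is observable with no leverage above $1/k$. Recovery of an $n$-dimensional state then fails with probability at most $(n-1)\big(2\sqrt{\varepsilon(1-\varepsilon)}\big)^k$. We construct such weights for every connected network of line meters and every $k$ below its fractional spanning tree packing number. We also show that every connected network with all line and injection meters tolerates $o(\sqrt m)$ randomly located bad meters. Both results allow arbitrary nonzero admittances and voltages, and no estimator has better thresholds over these classes of networks.

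For general real quadratic models, iterating the program gives a similar guarantee from a sufficiently accurate guess. As a by-product, the sample complexity of exact linear regression under Massart noise, for distributions not concentrated on a hyperplane, drops from cubic to nearly linear in the dimension.

**Keywords:** nonlinear regression, conic programming, bad data detection, leverage

## 1. Introduction

Quadratic regression under sparse noise asks for a state $x$ given the data

$$y_r=x^*M_rx+\eta_r,\qquad r\in\{1,\dots,m\},\tag{1}$$

where the matrices $M_r$ are known and the nonzero entries of the sparse vector $\eta$ are arbitrary. Its main application is bad data detection in power grids. The central question is how many bad measurements a polynomial-time method can correct.

Molybog, Madani and Lavaei (2020) approach this question with penalized conic programs built from an initial guess. Their deterministic theorem requires the good part of the Jacobian to dominate the bad part, and it also requires an accurate guess. Their stochastic theorem assumes a Gaussian Jacobian. It allows on the order of $\sqrt m$ errors, and approaches $m/2$ only as the guess becomes exact. They also observe a tolerance of order $\sqrt m$ on a European grid, which is not a Gaussian model. This raises two questions. Does dominance of the good measurements suffice without a guess? What determines the tolerance of a network with no randomness in its design?

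Other convex methods for this application include semidefinite relaxation (Zhu and Giannakis, 2012), repeated linearization (Xu et al., 2011), and lifted regression under conditions on the attacked region (Jin et al., 2019). It is also known that a meter reporting voltage magnitude and complex power yields a homogeneous linear equation in the voltages (Jovicic et al., 2019). That observation alone does not handle bad data, because the errors then corrupt the coefficients of the equations.

With line meters only, the problem contains phase synchronization. Exact recovery is known for random graphs with uniformly random outliers (Wang and Singer, 2013), under conditions on the short cycles through each edge (Lerman and Shi, 2022), and on well-connected graphs from a suitable initialization (Maunu and Lerman, 2023). For states and measurements in $\{\pm1\}$, dominance of the good Laplacian over the bad one certifies the standard semidefinite relaxation (Abbe et al., 2014). We show that the same condition suffices for complex states and arbitrary error values.

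Two of our ingredients come from linear regression. Chen et al. (2021) impose a spectral constraint on the retained data. They obtain approximate recovery by semidefinite programming for $\varepsilon<1/3$, and by sum-of-squares programming for $\varepsilon<1/2$. Diakonikolas, Park and Tzamos (2021) rescale the data by the transform of Forster (2002), and obtain exact recovery in dimension $d$ from $\tilde O(d^3)$ samples.

In a nonlinear model, the spectral constraint itself depends on the unknown state. Our new ingredient is a reciprocity identity that exchanges the roles of the candidate state and the true state. It allows the constraint to be imposed at the candidate, as one $n\times n$ linear matrix inequality.

### 1.1 Contributions and Organization

Section 2 defines the meter model, and Section 3 introduces the conic program and its weights. Section 4 proves that dominance alone gives exact recovery. It then bounds the failure probability for randomly located errors in terms of leverage, and proves a matching converse. Section 5 treats linear regression and, given an initial guess, the general real model (1). Section 6 constructs the weights for power networks with no prior knowledge of the state.

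Optimality is always meant in the worst case over a stated class of models. An individual model may tolerate more errors.

### 1.2 Notation

Vectors and matrices are real or complex, and $\langle A,B\rangle=\operatorname{tr}(A^*B)$. We write $A\succ_x B$ if $A-B$ is positive semidefinite and its kernel is exactly the span of $x$. For a family of matrices $K_r$, we put $K_{\mathcal S}=\sum_{r\in\mathcal S}K_r$ and $K=\sum_rK_r$. The pseudoinverse of $K$ is $K^+$. Finally,

$$Z=2\sqrt{\varepsilon(1-\varepsilon)},\qquad D(\lambda\|\varepsilon)=\lambda\log\frac{\lambda}{\varepsilon}+(1-\lambda)\log\frac{1-\lambda}{1-\varepsilon},$$

so that $D(\tfrac12\|\varepsilon)=\log(1/Z)\ge(1-2\varepsilon)^2/2$.

## 2. Problem Formulation and Preliminaries

Meter $r$ is described by a known $p\times n$ matrix $P_r$, where $p\ge2$. The meters are split into an unknown good set $\mathcal G$ and bad set $\mathcal B$. A good meter reports

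$$y_r=\phi_r\,(P_rx+\omega_r),\tag{2}$$

where $\phi_r$ is an unknown scalar of modulus one. A bad meter reports an arbitrary vector. The dense noise $\omega_r$ is zero unless it is mentioned. A good reading is then equivalent to the block of quadratic measurements $P_rxx^*P_r^*$.

**Power meters.** Consider a meter at bus $i$ that monitors a current $I=a^*x$, either on a line or injected at the bus. It reports $|x_i|^2$ and the complex power $S=x_i\bar I$. For $x_i\neq0$, the vector $(|x_i|,\bar S/|x_i|)$ equals $(x_i,I)$ up to a phase, so (2) applies. If the reported magnitude is not positive, we set $y_r=0$. A meter is bad if any of its three real readings is wrong.

**Random locations.** Errors have *rate* $\varepsilon$ if each meter is bad independently with probability $\varepsilon$. The adversary chooses the bad readings after seeing $x$ and all of $\mathcal B$. For power meters, independence means that each meter has its own magnitude reading, or that shared magnitude readings are trusted.

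For a Hermitian $p\times p$ matrix $N$, define

$$\mathcal A(N)=\operatorname{tr}(N)I-N.$$

This linear map preserves positive semidefiniteness. It also satisfies

$$\langle\mathcal A(N),N'\rangle=\langle N,\mathcal A(N')\rangle,\qquad \mathcal A(uu^*)u=0.\tag{3}$$

Given weights $w_r>0$, let

$$\mathcal L_r(N)=w_rP_r^*\mathcal A(N)P_r,\qquad K_r=\mathcal L_r(P_rxx^*P_r^*).$$

We call $K_r$ the *information matrix* of meter $r$. It is positive semidefinite and annihilates $x$. For $p=2$, it has rank at most one and

$$v^*K_rv=w_r\,\big|\det[\,P_rx\ \ P_rv\,]\big|^2.\tag{4}$$

## 3. Conic Optimization Method

### 3.1 Majority Semidefinite Programming

Fix a normalization matrix $M\succeq0$ with $x^*Mx>0$. The default is $M=I$. The *majority SDP* is

$$\begin{aligned}
\underset{W,\,N_1,\dots,N_m}{\text{minimize}}\quad&\sum_{r=1}^m w_r\langle\mathcal A(y_ry_r^*),N_r\rangle\\
\text{subject to}\quad&0\preceq N_r\preceq P_rWP_r^*\quad\text{for all }r,&&\text{(5a)}\\
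&\sum_{r=1}^m\mathcal L_r\big(2N_r-P_rWP_r^*\big)\succeq0,&&\text{(5b)}\\
&W\succeq0,\quad\langle M,W\rangle=1.&&\text{(5c)}
\end{aligned}$$

The matrix $W$ stands for a multiple of $xx^*$, and $N_r$ is the part of its $r$-th block that accepts meter $r$. The objective measures the misfit of the accepted readings. Constraint (5b) requires them to hold at least half of the candidate's own information in every direction.

The program has two $n\times n$ conic constraints and $2m$ small ones. The small ones are second-order cone constraints when $p=2$. For $M=I$, the feasible set is compact. If the $P_r$ have full row rank and no common null vector, then $W=I/n$ and $N_r=\frac34P_rWP_r^*$ are strictly feasible. Interior-point methods therefore solve the program to any accuracy in polynomial time.

The following lemma applies to all feasible points, so it also covers inexact minimization. Put $\Omega=\sum_{r\in\mathcal G}\mathcal L_r(\omega_r\omega_r^*)$.

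**Lemma 1.** *Every feasible point of (5) with objective value $f$ satisfies*

$$\langle K_{\mathcal G}-K_{\mathcal B},W\rangle\le4f+4\langle\Omega,W\rangle.$$

*If $K_{\mathcal G}\succeq K_{\mathcal B}$, there is a feasible point with $W=xx^*/(x^*Mx)$ and $f=\langle\Omega,W\rangle$.*

**Proof.** See Appendix A. ∎

### 3.2 Choice of the Weights

No single meter should carry much of the information in any direction.

**Definition 2.** *The weighted model is **observable** at $x$ if $K\succ_x0$. It is **$k$-balanced** at $x$ if, in addition, every meter has leverage at most $1/k$, meaning that $K_r\preceq K/k$.*

For a known system of linear forms, the achievable balance is governed by a combinatorial quantity.

**Definition 3.** *Let $J$ be an $m\times d$ matrix of rank $d$. A **basis** is a set of $d$ linearly independent rows. The **redundancy** of $J$ is the largest $k$ for which some probability distribution on bases includes each row with probability at most $1/k$.*

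For example, $k$ disjoint bases give redundancy at least $k$, and rows in general position give redundancy $m/d$. Redundancy does not depend on the conditioning of $J$.

The next lemma is a form of the known leverage-reducing rescaling (Forster, 2002; Cohen et al., 2015). We include a proof of the version that we need.

**Lemma 4.** *Suppose that $J$ has rows $J_r$ and redundancy at least $k_0$, and let $0<k<k_0$. There are positive weights such that*

$$w_rJ_r^*J_r\preceq\frac1k\sum_sw_sJ_s^*J_s\qquad\text{for all }r.$$

*For rational data, they can be computed in time polynomial in the input size and $k_0/(k_0-k)$.*

**Proof.** See Appendix A. ∎

## 4. Main Results

### 4.1 Deterministic Bound

The first theorem allows the adversary to choose both the locations and the values of the errors.

**Theorem 5.** *Suppose that $K_{\mathcal G}\succ_xK_{\mathcal B}$.*

- *Without dense noise, the majority SDP has an optimal solution, and every optimal solution has $W=xx^*/(x^*Mx)$.*
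- *If the dense noise satisfies $\Omega\preceq\nu^2M$, an optimal solution exists, and every optimal solution has $\langle K_{\mathcal G}-K_{\mathcal B},W\rangle\le8\nu^2$.*

**Proof.** By Lemma 1, some feasible point has $f\le\nu^2$, and every such point satisfies the stated inequality. These points form a compact set, because $K_{\mathcal G}-K_{\mathcal B}+M$ is positive definite. The minimum is therefore attained. For $\nu=0$, the inequality forces the range of $W$ into the kernel of $K_{\mathcal G}-K_{\mathcal B}$, which is the span of $x$. ∎

For $M=I$, the second statement gives $1-x^*Wx/\|x\|^2\le8\nu^2/\lambda$, where $\lambda$ is the smallest nonzero eigenvalue of $K_{\mathcal G}-K_{\mathcal B}$. This bound does not depend on the size of the gross errors.

The hypothesis of Theorem 5 is the counterpart, for model (2), of the dominance condition in Theorem 10 of Molybog et al. (2020). It compares good and bad meters direction by direction, and it has no accompanying condition on an initial guess. In a $k$-balanced model, it holds whenever $|\mathcal B|<k/2$.

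### 4.2 Stochastic Bound

Many more errors can be corrected when their locations are random. The model and the state remain deterministic.

**Theorem 6.** *Suppose that the model is $k$-balanced at $x$ and that errors have rate $\varepsilon\in(0,1/2)$.*

*(a) For $0\le\gamma<1-2\varepsilon$, the relation $K_{\mathcal G}-K_{\mathcal B}\succ_x\gamma K$ fails with probability at most*

$$(n-1)\exp\Big(-kD\big(\tfrac{1-\gamma}2\,\big\|\,\varepsilon\big)\Big).$$

*In particular, with probability at least $1-(n-1)Z^k$, the majority SDP recovers $x$ up to a scalar for all values of the bad readings.*

*(b) If $p=2$ and $k>2$, recovery also holds with probability at least $1-C_k\,m\,\varepsilon^{\lceil k/2\rceil}$, where $C_k$ depends only on $k$.*

**Proof.** Appendix B bounds the probability that dominance fails. Recovery then follows from Theorem 5. ∎

Thus recovery succeeds with probability tending to one in each of the following regimes:

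$$\varepsilon<\tfrac12\text{ and }\delta>0\text{ fixed},\qquad k\ge(1+\delta)\frac{\log n}{\log(1/Z)};\tag{6}$$

$$p=2\text{ and }k>2\text{ fixed},\qquad \varepsilon m=o\big(m^{1-1/\lceil k/2\rceil}\big).\tag{7}$$

### 4.3 Converse Bound

Neither threshold can be improved, even with unlimited computation.

**Theorem 7.** *Let $\mathcal R_1,\dots,\mathcal R_\ell$ be disjoint sets of at most $2t$ meters each, where $t$ is a positive integer. Suppose that there are pairwise non-proportional states $x^\sigma$, for $\sigma\in\{\pm1\}^\ell$, with the following property: the block $P_rx^\sigma(x^\sigma)^*P_r^*$ depends only on $\sigma_s$ when $r\in\mathcal R_s$, and does not depend on $\sigma$ for any other meter.*

*Then, for every estimator, there are a state $x^\sigma$ and an adversary with errors of rate $\varepsilon$ such that the probability of recovery up to a scalar is at most*

$$\exp\Big(-\frac{\ell Z^{2t}}{4\sqrt t}\Big).$$

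**Proof.** See Appendix B. ∎

Apply the theorem to a star in which $2t$ meters read $(x_n,x_s)$ for each $s<n$. Take $x_n=1$ and $x_s=\sigma_s$. With unit weights, this model is $2t$-balanced at every such state, and $\ell=n-1$.

Now put $t=\lceil k/2\rceil$. For fixed $\varepsilon$, the success probability of every estimator tends to zero if $k\le(1-\delta)\log n/\log(1/Z)$. For fixed $k$, it tends to zero if $m\varepsilon^t\to\infty$. These statements match (6) and (7).

## 5. Linear and General Quadratic Regression

Consider real data $z=Jh+\omega+\eta$, where $J$ has full column rank $d$ and $\eta$ is supported on $\mathcal B$. This is an instance of (2) with

$$x=(h,1),\qquad P_r(v,v_0)=(J_rv,\,v_0),\qquad y_r=(z_r,1).$$

By (4), the quadratic form of $K_r$ is $w_r\big(J_r(v-v_0h)\big)^2$. The weights of Lemma 4 therefore make the model $k$-balanced for every $h$.

Choose $M=e_{d+1}e_{d+1}^T$, and let $\hat h$ consist of the first $d$ entries of the last column of an optimal $W$. Write $\|u\|_w^2=\sum_rw_ru_r^2$.

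**Lemma 8.** *If $K_{\mathcal G}-K_{\mathcal B}\succeq\gamma K$ with $\gamma>0$, then $\|J(\hat h-h)\|_w\le\sqrt{8/\gamma}\,\|\omega\|_w$. This hypothesis does not depend on $h$.*

**Proof.** Independence of $h$ follows from the formula for $K_r$. By (4), $\Omega\preceq\|\omega\|_w^2M$. Since $W_{d+1,d+1}=1$, the Schur complement gives $W\succeq(\hat h,1)(\hat h,1)^T$. Hence $\langle K,W\rangle\ge\|J(\hat h-h)\|_w^2$, and Theorem 5 applies. ∎

**Corollary 9.** *Let the rows of $J$ be independent samples from a distribution on $\mathbb R^d$ that gives probability at most $1-\rho$ to each hyperplane through the origin, where $\rho>0$. Let $\omega=0$, and let errors have rate $\varepsilon<1/2$, with locations independent of $J$. Then*

$$m=O\Big(\frac{d\log(2d/\delta)}{\rho(1-2\varepsilon)^2}\Big)$$

*samples suffice for the weighted majority SDP to return $h$ exactly with probability at least $1-\delta$.*

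**Proof.** Put $k=\lceil\log(2d/\delta)/\log(1/Z)\rceil$, and take $\rho m\ge2d(k+1)+8\log(2/\delta)$. Scan the rows and build disjoint bases greedily. Each row extends the current partial basis with conditional probability at least $\rho$. By the scalar Chernoff bound, at least $k+1$ bases are completed, except with probability $e^{-\rho m/8}\le\delta/2$. Lemma 4 and Theorem 6 then bound the probability of incorrect recovery by $dZ^k\le\delta/2$. ∎

In the same noise model and under the same distributional assumption, Diakonikolas et al. (2021) use $\tilde O\big(d^3/(\rho(1-2\varepsilon)^2)\big)$ samples. The order $d\log d$ parallels the one known for $\ell_1$ row sampling (Cohen and Peng, 2015).

We now turn to (1) with arbitrary real symmetric $M_r$. Let $J(v)$ be the Jacobian, with rows $2v^TM_r$. Redundancy of the Jacobian cannot replace prior knowledge in this generality. Indeed, the equations $x_i^2=1$ and $(a^Tx)^2=0$ encode the NP-hard partition problem, and repeating them creates any desired redundancy.

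**Algorithm 1.** Given a guess $\hat x$:

1. Compute the weights of Lemma 4 for $J(\hat x)$, and set $x^0=\hat x$.
2. Compute $\hat h$ for the matrix $J(\hat x)$ and the data $z_r=y_r-(x^j)^TM_rx^j$.
3. Set $x^{j+1}=x^j+\hat h$, and return to Step 2.

Write $\|v\|_\star=\|J(\hat x)v\|_w$. Let $\kappa$ be a constant such that $\|J(u)v\|_w\le\kappa\|u\|_\star\|v\|_\star$ for all $u$ and $v$.

**Theorem 10.** *Fix $\hat x$ such that $J(\hat x)$ has full column rank and redundancy greater than $k$. Let errors have rate $\varepsilon$, and let $0<\gamma<1-2\varepsilon$. With probability at least $1-n\exp\big(-kD(\frac{1-\gamma}2\|\varepsilon)\big)$, the following holds for all error values and all states with $\|x-\hat x\|_\star\le\sqrt\gamma/(9\kappa)$:*

$$\|x^j-x\|_\star\le2^{-j}\|\hat x-x\|_\star\qquad\text{for all }j.$$

**Proof.** By Theorem 6, the hypothesis of Lemma 8 holds with the stated probability. It concerns only $J(\hat x)$, $w$ and $\mathcal B$, so it serves for every iteration.

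Assume the claim for $j$, and put $h=x-x^j$. The data in Step 2 equal $J(\hat x)h+\omega+\eta$, where

$$\omega=J\big(x-\hat x-h/2\big)h.$$

Thus $\|\omega\|_w\le\frac32\kappa\|x-\hat x\|_\star\|h\|_\star\le\frac16\sqrt\gamma\,\|h\|_\star$. Lemma 8 gives

$$\|x^{j+1}-x\|_\star\le\frac{\sqrt8}{6}\|h\|_\star\le\frac12\|h\|_\star.\qquad∎$$

## 6. State Estimation for Power Systems

In general, balancing weights depend on the unknown state. We show that for two natural meter configurations they can be found from the data.

Consider a connected network with $n\ge2$ buses and arbitrary nonzero complex voltages. The current entering line $e=\{i,j\}$ at bus $i$ is $\alpha_{ie}x_i+\beta_{ie}x_j$, where the coefficients are known and $\beta_{ie}\ne0$. The injected current at bus $i$ is the sum of its line currents and a known multiple of $x_i$. This model allows losses, shunts and transformers.

For a test vector $v$, put $\theta_i=v_i/x_i$ and $c_{ie}=\beta_{ie}x_ix_j$. By (4),

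$$v^*K_rv=\begin{cases}w_r|c_{ie}|^2\,|\theta_j-\theta_i|^2&\text{for a meter on line }e\text{ at bus }i,\\[4pt] w_r\big|\sum_{e=\{i,j\}}c_{ie}(\theta_j-\theta_i)\big|^2&\text{for an injection meter at bus }i.\end{cases}\tag{8}$$

### 6.1 Line Meters

Suppose that all meters are line meters. They form a multigraph with one edge per meter, which we assume to be connected. Its *redundancy* is that of its incidence matrix with one bus deleted. This is the fractional spanning tree packing number, and it is at least half of the edge connectivity (Nash-Williams, 1961).

**Algorithm 2.** Given positive edge weights $g_r$:

1. Each meter on a line $\{i,j\}$ implies a value for $|x_i|$ and a value for $|x_j|$. Estimate each $|x_i|$ by the $g$-weighted majority of the meters on lines incident to $i$.
2. For a meter $r$ on line $e$ at bus $i$, set $w_r=g_r/|c_{ie}|^2$, using these magnitudes.
3. Solve the majority SDP with $M=I$, and multiply $W$ by $\sum_i|x_i|^2$.

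Let $L_{\mathcal G}$ and $L_{\mathcal B}$ be the $g$-weighted Laplacians of the good and bad meters.

**Theorem 11.** *If $L_{\mathcal G}\succ_{\mathbf 1}L_{\mathcal B}$, then Algorithm 2 returns $xx^*$.*

*Suppose that the meter graph has redundancy greater than $k$, that $g$ is given by Lemma 4, and that errors have rate $\varepsilon<1/2$. Then this condition fails with probability at most $(n-1)Z^k$. If $k>2$, it also fails with probability at most $C_km\varepsilon^{\lceil k/2\rceil}$.*

**Proof.** The diagonal entries of $L_{\mathcal G}-L_{\mathcal B}$ are positive, so every vote in Step 1 is correct. Then (8) reads $v^*K_rv=g_r|\theta_j-\theta_i|^2$. Hence $K_{\mathcal G}\succ_xK_{\mathcal B}$, and Theorem 5 applies.

For the probability bounds, apply Theorem 6 to the weights computed from the true magnitudes. These weights do not depend on $\mathcal B$, and they make the model $k$-balanced. ∎

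The theorem places no restriction on angles, diameter or cycle lengths. The star of Section 4.3 is a network of line meters, so both thresholds are optimal over this class.

The deterministic statement also handles adversarial locations. Take $g_r=1$, and let $\lambda_2$ be the spectral gap of the normalized Laplacian of the meter graph. Suppose that the fraction of bad meters incident to each bus is below $\lambda_2/4$. For nonzero $\theta$ with degree-weighted mean zero,

$$\theta^*L_{\mathcal B}\theta\le2\sum_i\deg_{\mathcal B}(i)|\theta_i|^2<\frac{\lambda_2}2\sum_i\deg(i)|\theta_i|^2\le\frac12\theta^*(L_{\mathcal G}+L_{\mathcal B})\theta.$$

Recovery is therefore exact. On the complete graph, this gives the fraction $1/4$ that Maunu and Lerman (2023) obtain for phases, without their initialization assumption.

### 6.2 Fully Metered Networks

A network is *fully metered* if it has a meter at both ends of every line and an injection meter at every bus. This is the placement used in the grid experiment of Molybog et al. (2020), except that they use one magnitude sensor per bus.

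**Lemma 12.** *Every connected, fully metered network with nonzero voltages admits weights that make it $9/4$-balanced. They can be computed in polynomial time from the network parameters and the voltage magnitudes, without knowledge of the angles.*

**Proof.** See Appendix C. ∎

**Theorem 13.** *There is an absolute constant $C$ with the following property. For every connected, fully metered network with nonzero voltages and errors of rate $\varepsilon<1/2$, one majority SDP, with weights computed from the data, recovers $xx^*$ with probability at least $1-Cm\varepsilon^2$.*

*Conversely, suppose that the network has $\ell$ leaves attached to distinct non-leaf buses. Then every estimator has worst-case success probability at most $\exp(-\ell\varepsilon^2/2)$.*

**Proof.** Estimate $|x_i|$ by the majority of three meters: the injection meter at $i$ and the two meters on one fixed line incident to $i$. All of these votes are correct except with probability $3n\varepsilon^2$. On that event, Lemma 12 returns the weights determined by the true magnitudes, which do not depend on $\mathcal B$. Theorem 6(b) with $k=9/4$ gives recovery up to a scalar, and the magnitudes fix the scale.

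For the converse, give the $\ell$ leaves voltages $\sigma_s=\pm1$ and all other buses voltage $1$. Each of these leaves affects four meters, and the sets of four are disjoint. Apply Theorem 7 with $t=2$, noting that $Z^4\ge4\varepsilon^2$. ∎

Thus every connected, fully metered network tolerates $o(\sqrt m)$ randomly located bad meters. This order is optimal for each network with $\ell$ proportional to $m$. The constant $C$ does not depend on the degrees, the admittances or the state.

## 7. Conclusion

For meters that report a vector up to a phase, dominance of the good meters suffices for exact recovery by one semidefinite program, without an initial guess. For randomly located errors, the program attains the best thresholds that a bound on leverage can guarantee. We constructed the required weights for linear models, networks of line meters and fully metered networks.

The main limitation is that, for other instances of (2), our stochastic guarantee assumes that balancing weights are available. Whether they can always be found from corrupted data remains open. General scalar quadratic measurements are covered only from an accurate guess, and we have not studied the program numerically.

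## Appendix A.

**Proof of Lemma 1.** Write $u_r=P_rx$. By (3), every Hermitian $N$ satisfies

$$x^*\mathcal L_r(N)x=w_r\langle\mathcal A(u_ru_r^*),N\rangle.$$

Taking $N=P_rWP_r^*$ gives the reciprocity identity

$$x^*\mathcal L_r(P_rWP_r^*)\,x=\langle K_r,W\rangle.\tag{9}$$

Evaluate the quadratic form in (5b) at the true state $x$. By (9),

$$\langle K,W\rangle\le2\sum_rw_r\langle\mathcal A(u_ru_r^*),N_r\rangle.$$

For a bad meter, (5a) bounds the summand by $\langle K_r,W\rangle$. Therefore

$$\langle K_{\mathcal G}-K_{\mathcal B},W\rangle\le2\sum_{r\in\mathcal G}w_r\langle\mathcal A(u_ru_r^*),N_r\rangle.\tag{10}$$

For a good meter, $u_ru_r^*\preceq2y_ry_r^*+2\omega_r\omega_r^*$. The map $\mathcal A$ preserves this inequality. All terms of the objective are nonnegative, and $N_r\preceq P_rWP_r^*$. The right-hand side of (10) is thus at most $4f+4\langle\Omega,W\rangle$.

For the second statement, take $W=xx^*/(x^*Mx)$. Set $N_r=P_rWP_r^*$ on $\mathcal G$ and $N_r=0$ on $\mathcal B$. The left-hand side of (5b) equals $(K_{\mathcal G}-K_{\mathcal B})/(x^*Mx)$, so this point is feasible. For a good meter, (3) gives

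$$\langle\mathcal A(y_ry_r^*),u_ru_r^*\rangle=(u_r+\omega_r)^*\mathcal A(u_ru_r^*)(u_r+\omega_r)=\langle\mathcal A(\omega_r\omega_r^*),u_ru_r^*\rangle.$$

Multiplying by $w_r/(x^*Mx)$ and summing over $\mathcal G$ yields $f=\langle\Omega,W\rangle$. ∎

**Proof of Lemma 4.** Put $a=(1-k/k_0)/2$ and $Q(w)=\sum_rw_rJ_r^*J_r$. The required inequality states that $\tau_r=w_rJ_rQ(w)^{-1}J_r^*$ is at most $1/k$. Start with unit weights. While some $\tau_r>1/k$, multiply that $w_r$ by $1-a$.

Consider the potential

$$F(w)=\log\det Q(w)-\frac1{k_0}\sum_r\log w_r.$$

Since $k=k_0(1-2a)$, one step changes it by

$$\log(1-a\tau_r)-\frac{\log(1-a)}{k_0}\le-\frac a{k_0}\Big(\frac1{1-2a}-\frac1{1-a}\Big)\le-\frac{a^2}{k_0}.$$

For every basis $\mathcal I$, the Cauchy–Binet formula gives

$$\log\det Q(w)\ge\log|\det J_{\mathcal I}|^2+\sum_{r\in\mathcal I}\log w_r.$$

Average this over the distribution in Definition 3. Since $\log w_r\le0$, we obtain $F(w)\ge\min_{\mathcal I}\log|\det J_{\mathcal I}|^2$. The number of steps is therefore at most

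$$\frac{k_0}{a^2}\log\frac{\det(J^*J)}{\min_{\mathcal I}|\det J_{\mathcal I}|^2}.$$

For rational data, the logarithm is polynomial in the input size. ∎

## Appendix B.

We use two results of Tropp (2012, Theorem 3.6 and Corollary 5.2). For independent random Hermitian $d\times d$ matrices $X_r$ and any $\vartheta>0$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_rX_r\Big)\ge s\Big)\le e^{-\vartheta s}\operatorname{tr}\exp\Big(\sum_r\log\mathbb Ee^{\vartheta X_r}\Big).\tag{11}$$

If also $0\preceq X_r\preceq RI$ and $\|\sum_r\mathbb EX_r\|\le\mu$, then for $t\ge1$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_rX_r\Big)\ge tR\Big)\le d\,(e\mu/R)^t.\tag{12}$$

**Proof of Theorem 6(a).** Work on the orthogonal complement of $x$, and put $A_r=K^{-1/2}K_rK^{-1/2}$. Then $0\preceq A_r\preceq I/k$ and $\sum_rA_r=I$. The desired relation is equivalent to $\lambda_{\max}(A_{\mathcal B})<\lambda$, where $\lambda=(1-\gamma)/2$.

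Let $X_r=kA_r$ if $r$ is bad, and $X_r=0$ otherwise. The function $\psi(s)=\log(1-\varepsilon+\varepsilon e^s)$ is convex and vanishes at zero. Since the eigenvalues of $kA_r$ lie in $[0,1]$,

$$\log\mathbb Ee^{\vartheta X_r}=\psi(\vartheta kA_r)\preceq\psi(\vartheta)\,kA_r.$$

By (11) and the monotonicity of the trace exponential, the failure probability is at most

$$(n-1)\exp\big(-k(\vartheta\lambda-\psi(\vartheta))\big).$$

As $\lambda>\varepsilon$, the maximum of $\vartheta\lambda-\psi(\vartheta)$ over $\vartheta>0$ is $D(\lambda\|\varepsilon)$. ∎

**Proof of Theorem 6(b).** Since $p=2$, we can write $K_r=H_r^*H_r$ for the rows $H_r$ of a matrix $H$. The matrix $\Pi=HK^+H^*$ is an orthogonal projection with $\Pi_{rr}\le1/k$. Its principal submatrix $\Pi_{\mathcal B\mathcal B}$ has norm $\lambda_{\max}(A_{\mathcal B})$. We must show that this norm is below $1/2$.

Put

$$t=\lceil k/2\rceil\ge2,\qquad\delta=\frac1{8t}\Big(\frac12-\frac{t-1}k\Big)>0.$$

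All implied constants below depend only on $k$.

*Large entries.* Join $r\ne s$ by an edge when $|\Pi_{rs}|>\delta$. Since $\sum_s|\Pi_{rs}|^2\le1$, this graph has degree at most $\delta^{-2}$. It therefore has $O(m)$ connected sets of size $t$. Except with probability $O(m\varepsilon^t)$, every component of the subgraph induced by $\mathcal B$ has at most $t-1$ vertices.

Obtain $T$ from $\Pi$ by zeroing the diagonal and the entries on edges. Its entries have modulus at most $\delta$. The removed off-diagonal entries have absolute row sums at most $1/\delta$, so $\|T\|\le2/\delta$.

The matrix $\Pi_{\mathcal B\mathcal B}-T_{\mathcal B\mathcal B}$ is block diagonal along the components. On the event above, the block of a component $\mathcal C$ has norm at most

$$\operatorname{tr}\Pi_{\mathcal C\mathcal C}+\|T_{\mathcal C\mathcal C}\|\le\frac{t-1}k+t\delta.\tag{13}$$

*Small entries.* We use the decoupling idea of Bourgain and Tzafriri (1987). Fix a set $\mathcal S$ of meters. Let $T^{\mathcal S}$ be $T$ with all rows outside $\mathcal B\cap\mathcal S$ and all columns outside $\mathcal B\setminus\mathcal S$ set to zero. These two random sets are independent.

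Apply (12) with $d=1$, $R=\delta^2$ and $\mu=\varepsilon$ to each column of $T$. Except with probability $O(m\varepsilon^t)$, every column restricted to $\mathcal B\cap\mathcal S$ has squared norm at most $t\delta^2$.

Condition on such a set $\mathcal B\cap\mathcal S$. Then $T^{\mathcal S}(T^{\mathcal S})^*$ is a sum of independent positive semidefinite matrices, one for each column outside $\mathcal S$. Applying (12) with $R=t\delta^2$ and $\mu=\varepsilon\|T\|^2$, we obtain in total

$$\mathbb P\big(\|T^{\mathcal S}\|>t\delta\big)=O(m\varepsilon^t).$$

Now choose $\mathcal S$ uniformly at random. Let $q(\mathcal B)$ be the conditional probability, given $\mathcal B$, that $\|T^{\mathcal S}\|>t\delta$. By Markov's inequality, $q(\mathcal B)\le\delta^2/2$ except with probability $O(m\varepsilon^t)$.

Because $T$ has zero diagonal, $4\mathbb E_{\mathcal S}T^{\mathcal S}$ equals $T_{\mathcal B\mathcal B}$ padded with zeros. Hence, on the last event,

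$$\|T_{\mathcal B\mathcal B}\|\le4t\delta+4\|T\|\,q(\mathcal B)\le(4t+4)\delta.$$

Together with (13), this gives

$$\|\Pi_{\mathcal B\mathcal B}\|\le\frac{t-1}k+(5t+4)\delta<\frac12.\qquad∎$$

**Proof of Theorem 7.** Draw $\sigma$ uniformly, and choose the phases so that each reported vector is a fixed function of its block. Let a bad meter in $\mathcal R_s$ report the reading for $-\sigma_s$. Let all meters outside the sets $\mathcal R_s$ report correctly.

The data can be simulated from $2t$ copies of each $\sigma_s$, each flipped independently with probability $\varepsilon$. Given these copies, the signs are independent. The best rule for guessing all of them therefore guesses each one separately. When exactly $t$ copies are flipped, both values of that sign are equally likely. Each guess is thus wrong with probability at least

$$\pi=\frac12\binom{2t}{t}\big(\varepsilon(1-\varepsilon)\big)^t\ge\frac{Z^{2t}}{4\sqrt t}.$$

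Recovering the state determines $\sigma$. The average success probability is therefore at most $(1-\pi)^\ell\le e^{-\ell\pi}$, and some $\sigma$ does no better than the average. ∎

## Appendix C.

**Proof of Lemma 12.** For positive line weights $g_e$, define

$$E(\theta)=\sum_{e=\{i,j\}}g_e|\theta_j-\theta_i|^2,\qquad D_i=\sum_{e\ni i}\frac{|c_{ie}|^2}{g_e},\qquad s_{ie}=\frac{|c_{ie}|^2}{g_eD_i}.$$

Thus $s_{ie}$ is the share of line $e$ in the injection at bus $i$, and $\sum_{e\ni i}s_{ie}=1$. Let $\tau_e$ be the maximum of $g_e|\theta_j-\theta_i|^2/E(\theta)$ over nonconstant $\theta$. None of these quantities involves the voltage angles.

*Step 1: line weights.* We find $g$ such that every line $e=\{i,j\}$ satisfies

$$\tau_e\le\tfrac89\qquad\text{or}\qquad\max(s_{ie},s_{je})\ge\tfrac13.\tag{14}$$

Start with unit weights. While some line violates (14), multiply its weight by $9/10$.

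Let $\Delta(g)$ be the determinant of the weighted Laplacian with one bus deleted, and put

$$F(g)=\log\Delta(g)+\sum_i\log D_i.$$

A step on line $e$ multiplies $\Delta$ by $1-\tau_e/10$. It multiplies $D_i$ by $1+s_{ie}/9$ at each of the two endpoints. It therefore changes $F$ by at most $-8/90+2/27=-2/135$.

To bound $F$ from below, fix a rooted spanning tree. By the matrix-tree theorem, $\Delta(g)$ is at least the product of its line weights. Let $c_{\min}$ and $c_{\max}$ be the extreme values of $|c_{ie}|$. A non-root bus with parent line $e$ has $D_i\ge c_{\min}^2/g_e$. The root has $D_i\ge c_{\min}^2$, since all weights are at most one. Thus $F\ge n\log c_{\min}^2$.

Initially $F\le n\log(m^2c_{\max}^2)$. The procedure therefore stops after $O\big(n\log(mc_{\max}/c_{\min})\big)$ steps.

*Step 2: meter weights.* Give the meter on line $e$ at bus $i$ the weight $g_e/|c_{ie}|^2$. Give the injection meter at bus $i$ the weight $1/D_i$. By (8),

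$$v^*Kv=2E(\theta)+\sum_i|\ell_i|^2,\qquad \ell_i=D_i^{-1/2}\sum_{e=\{i,j\}}c_{ie}(\theta_j-\theta_i).$$

The network is connected, so $K\succ_x0$. By the Cauchy–Schwarz inequality, $|\ell_i|^2\le E(\theta)$. Hence $v^*Kv\ge3|\ell_i|^2$, and every injection meter has leverage at most $1/3$.

A meter on line $e=\{i,j\}$ contributes $a^2=g_e|\theta_j-\theta_i|^2$, where $a\ge0$. If $\tau_e\le8/9$, then $v^*Kv\ge2E(\theta)\ge\frac94a^2$.

Otherwise, (14) gives an endpoint $i$ with $s=s_{ie}\ge1/3$. Put $b=(E(\theta)-a^2)^{1/2}$. Separating the term of line $e$ in $\ell_i$ and applying the Cauchy–Schwarz inequality twice, we get

$$\sqrt s\,a\le|\ell_i|+\sqrt{1-s}\,b\le\sqrt{\frac{3-s}2}\,\sqrt{|\ell_i|^2+2b^2}.$$

Consequently,

$$v^*Kv\ge2a^2+2b^2+|\ell_i|^2\ge\Big(2+\frac{2s}{3-s}\Big)a^2\ge\frac94a^2.$$

Every meter therefore has leverage at most $4/9$. ∎
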